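# A Linear-Scaling Infeasible Approach for Two Classes of Nonsmooth Optimization Problems over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthonormalization-free methods for optimization over $n\times p$ matrices with orthonormal columns still spend order $np^2$ operations per iteration. We remove the dependence on $p$ for two classes of nonconvex, nonsmooth problems, assuming $2p\le n$ and measuring residuals in root mean square over the columns. Let $T\ge n$ bound the time needed to apply the problem data to one vector, and let $L$ bound the problem constants. With probability $0.9$, our algorithms reach residual $\varepsilon$ in $T\cdot\mathrm{poly}(L,1/\varepsilon,\log n)$ arithmetic operations. They return an exactly feasible matrix, stored implicitly as a fast transform.

The first class consists of quadratic forms plus functions of row norms. It includes $\ell_{2,1}$-regularized PCA and Kohn–Sham-type energies, and it needs no spectral gap or localization. The second class consists of smooth functions with fast gradient products plus $\gamma\|X\|_1$. There the bound is also polynomial in $\gamma$ and $1/\gamma$, and stationarity is certified at a nearby sparse matrix. The polynomials have high degree, so these are complexity results rather than practical solvers.

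## 1 Introduction

### 1.1 Problem description

Xiao, Liu and Yuan [1] study the problem

$$\min\ f(X)+r(X)\quad\text{s.t.}\quad X\in\mathcal S_{n,p}:=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\},\tag{COS}$$

with $f$ smooth and $r$ convex. They avoid orthonormalization because it limits scalability when $p$ is large. We ask whether the running time has to grow with $p$ at all.

Throughout, $n\ge3$, $2p\le n$, $L\ge1$ and $\varepsilon\in(0,1)$. In the problems below the objective has order $p$ and the gradient has Frobenius norm of order $\sqrt p$. We therefore use the tolerance $\varepsilon\sqrt p$. Since writing down $X$ already takes $np$ operations, the solution is stored implicitly.

**Definition 1.** A matrix $M$ has *cost* $t$ if we hold a description of size at most $t$ with the following property. For every $\delta\in(0,\frac12)$, some $M_\delta$ with $\|M_\delta-M\|_2\le\delta$, and also its transpose, can be applied to a vector in $t\log^{O(1)}(1/\delta)$ operations. Calls to the problem data are allowed and are charged to this count. We take $t$ to be at least both dimensions of $M$.

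Write $u(X)$ for the vector of Euclidean row norms of $X$. We work under one of two assumptions.

**Assumption 1 (row-norm problems).** We have $f(X)=\operatorname{tr}(X^\top HX)+g(u(BX))$ and $r(X)=h(u(X))$, where:

- $H$ is symmetric with $\|H\|_2\le L$, and $B\in\mathbb R^{m\times n}$ satisfies $\|B\|_2\le1$ and $m\le n^2$;
- $g:[-1,1]^m\to\mathbb R$ is even in each coordinate and has an $L$-Lipschitz gradient;
- $h:\mathbb R^n\to\mathbb R$ is convex, even in each coordinate, and $L\sqrt p$-Lipschitz;
- applying $H$, $B$, $B^\top$, $\nabla g$ or a proximal mapping of $h$ to a vector takes at most $T$ operations, with $T\ge m+n$.

**Assumption 2 ($\ell_1$-regularized problems).** We have $r(X)=\gamma\|X\|_1$ with $\gamma>0$, and:

- on $\mathcal B:=\{X:\|X\|_2\le1\}$, the gradient $\nabla f$ is $L$-Lipschitz in the Frobenius norm and $\|\nabla f\|_2\le L$;
- given $Z\in\mathcal B$ of cost $t$ and $\xi\in(0,1)$, one can construct a matrix $G$ that, with probability at least $1-\xi$, satisfies $\|G\|_2\le L$ and $\|G-\nabla f(Z)\|_F\le\xi\sqrt p$. The construction time and the cost of $G$ are $(t+T)\,\mathrm{poly}(L,1/\xi,\log n)$, with $T\ge n$.

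These assumptions reflect the three model problems of [1].

**Problem 1 (sparse PCA).** Here $f(X)=\operatorname{tr}(X^\top HX)$, where $-2H$ is a covariance matrix, and $r=\gamma\|\cdot\|_1$. Assumption 2 holds. It also covers objectives such as $\operatorname{tr}(X^\top HXH')$ and $\|X^\top HX\|_F^2$ when $H,H'$ are bounded and fast to apply.

**Problem 2 ($\ell_{2,1}$-regularized PCA).** With the same $f$, take $h(u)=\sum_i\gamma_i|u_i|$. Assumption 1 holds if $\|H\|_2\le L$ and $\sum_i\gamma_i^2\le L^2p$.

**Problem 3 (Kohn–Sham energy).** The energy is a quadratic form plus a nonconvex function of the density $\rho=\operatorname{diag}(XX^\top)$, so it has the form in Assumption 1. The Coulomb term makes $L$ grow with the system size. Corollary 1 addresses this.

### 1.2 Existing methods

Infeasible methods for smooth problems include PCAL [2] and the landing method [3]. ManPG [4] and SLPG [1] treat the composite case. Recent work provides retraction-free primal–dual and proximal landing methods [5, 6] and a single-loop ADMM [7]. All of these maintain an explicit $n\times p$ iterate. So do randomized Krylov and Davidson eigensolvers [8, 9].

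Most linear-scaling methods in electronic structure rely on decay of the density matrix, which follows from locality together with a spectral gap or positive temperature [10, 11]. Stochastic density functional theory estimates the density from random vectors instead [12]. The closest result to ours is that of Cai and Lindsey [13]. They analyze stochastic mirror descent with the Fermi–Dirac entropy for the convex Hartree model and obtain nearly optimal scaling. These stochastic methods produce a mixed state, not a point of $\mathcal S_{n,p}$.

Compressed modes [14] and their density-matrix relaxation [15] use $\ell_1$ regularization as a route to linear scaling. We know of no earlier algorithm for either of our classes whose running time is nearly linear in $T$, polynomial in $1/\varepsilon$, and independent of $p$.

### 1.3 Motivation

The normal step of SLPG is $Z\mapsto Z+\frac12Z(I-Z^\top Z)$. Its output can be applied to a vector using three products with $Z$ or $Z^\top$, without forming any matrix. Two obstacles prevent us from running all of SLPG in this way.

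First, each iteration multiplies the cost of the iterate by a constant, so the total is exponential in the iteration count. We need a state that stays small: a potential vector under Assumption 1, and a sparse matrix under Assumption 2.

Second, a matrix that is nearly feasible on average may be singular, and the normal step cannot repair this. We replace its factor $\frac12Z$, once, by a sparse random matrix.

### 1.4 Contributions

All results are randomized, count arithmetic operations, and assume $2p\le n$.

- Under Assumption 1, Theorem 1 finds an implicit, exactly feasible point with residual $\varepsilon\sqrt p$ in $T\,\mathrm{poly}(L,1/\varepsilon,\log n)$ operations. The subgradient of $r$ is taken at a nearby point. If $r=0$, $g$ is convex in the density, and $p$ exceeds a polynomial threshold, the point is globally optimal within $\varepsilon p$.
- Corollary 1 treats neutral Coulomb systems on bounded-degree graphs, for $p$ above such a threshold. Its constants do not depend on the norm of the Coulomb kernel. The Coulomb potential is evaluated at a nearby charge vector.
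- Under Assumption 2, Theorem 2 finds a sparse approximate KKT point and a nearby exactly feasible point. The bound is also polynomial in $\gamma$, $1/\gamma$ and the sparsity of the initial point.

Suppose $T=O(n\log n)$, $p$ is proportional to $n$, and the other parameters are fixed. The whole computation then takes $n\log^{O(1)}n$ operations, whereas one dense SLPG iteration takes order $n^3$ with classical multiplication. We claim no gain for absolute or spectral-norm tolerances.

### 1.5 Notations and organization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, as is the square $u^2$ of a vector. We set $\Phi(M)=(M+M^\top)/2$. The letter $C$ denotes absolute constants, and $c>0$ is a sufficiently small absolute constant on which no $C$ depends.

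Section 2 describes the algorithms, Section 3 analyzes them, and Section 4 concludes.

## 2 Algorithm Description

### 2.1 Preliminary

**Lemma 1.** Let $a\ge2$. Let $M$ have cost $t$, dimensions at most $2n^2$, and $\|M\|_2\le a$.

(a) The sum or product of two such matrices has cost $t\,\mathrm{poly}(a)$.

(b) Let $M$ be symmetric with spectrum in a known interval $J\subset[-a,a]$. Let $\chi$ be an explicit real function that is analytic and bounded by $a$ within complex distance $1/a$ of $J$. Then $\chi(M)$ has cost $t\,\mathrm{poly}(a)$.

Moreover, in $t\,\mathrm{poly}(a,\log n)$ operations and with probability at least $1-1/a$, one can compute:

(c) every row norm $u_i(M)$, with error at most $(u_i(M)+n^{-2})/a$;

(d) a matrix $\hat M$ with $\mathrm{poly}(a,\log n)$ nonzeros per row and $\|\hat M-M\|_\infty\le1/a$.

*Proof.* These are standard techniques, and (a) is immediate. For (b), Chebyshev interpolation of degree $O(a^2\log(a/\delta))$ approximates $\chi$ within $\delta$ on a slightly enlarged interval. Apply the interpolant to $\Phi(M_{\delta'})$. Cauchy's formula gives $\|\chi(M)-\chi(\Phi(M_{\delta'}))\|_2\le\mathrm{poly}(a)\delta'$ for small $\delta'$.

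For (c) and (d) we may replace $M$ by a sufficiently accurate $M_\delta$. Part (c) is the Johnson–Lindenstrauss lemma applied to the rows.

Part (d) is CountSketch [16] with bit tests. Give each column index a random sign and a random bucket among $\lceil Ca^4\log n\rceil$ buckets. Multiply $M$ by the signed indicator of every bucket, and of both halves into which each binary digit of the index splits that bucket.

Fix $(i,j)$ and consider, in row $i$, the $O(\log n)$ sums belonging to the bucket of $j$. By Chebyshev's inequality, with probability $0.9$ the indices other than $j$ contribute less than $1/(4a)$ to each sum. In that case the full sum estimates $M_{ij}$, and comparing the halves reveals $j$ whenever $|M_{ij}|>1/(2a)$. Repeat $O(\log(an))$ times, assign median estimates to the revealed positions, and put zero elsewhere. ∎

We also use three standard inequalities.

*Matrix Bernstein* [17, Theorem 6.1.1]. Let $A_i$ be independent centered $d_1\times d_2$ matrices of norm at most $b$. Suppose that $\|\sum\mathbb EA_iA_i^\top\|_2$ and $\|\sum\mathbb EA_i^\top A_i\|_2$ are at most $\sigma^2$. Then

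$$\Pr\Big(\Big\|\sum A_i\Big\|_2\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2}{2\sigma^2+2bs/3}\Big).$$

*Matrix Khintchine* [17, Theorem 4.1.1]. For $U,V\in\mathbb R^{n\times p}$ and independent uniform signs $\epsilon_i$,

$$\mathbb E\|U^\top\operatorname{Diag}(\epsilon)V\|_2\le C\sqrt{\log n}\,\big(\|U\|_2\|V\|_{2,\infty}+\|V\|_2\|U\|_{2,\infty}\big).\tag{2.1}$$

*Efron–Stein* [18, Theorem 3.1]. If $\phi$ is a function of independent variables and $\phi_j$ does not depend on the $j$-th variable, then $\operatorname{Var}\phi\le\sum_j\mathbb E(\phi-\phi_j)^2$.

For $1\le\ell\le N$, let $\mathcal D(N,\ell)$ be the law of an $n\times p$ matrix with independent entries, equal to $\pm\ell^{-1/2}$ with probability $\ell/(2N)$ each and zero otherwise. The entries have variance $1/N$.

### 2.2 Computing the normal step

Put $\zeta=c_0/\log^2n$, where $c_0>0$ is a small absolute constant. For $Z\in\mathcal B$, draw $S\sim\mathcal D(n,\min\{n,\zeta^{-2}\})$ and set

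$$Z'=Z+S(I-Z^\top Z),\qquad X=Z'(Z'^\top Z')^{-1/2}.\tag{2.2}$$

**Lemma 2.** Let $Z\in\mathcal B$ have cost $t$, and suppose $\|I-Z^\top Z\|_F\le\zeta\sqrt p$. With probability at least $0.99$, the singular values of $Z'$ lie in $[1/6,3]$, the matrix $X\in\mathcal S_{n,p}$ has cost $t\,\mathrm{poly}(\log n)$, and

$$\|X-Z\|_F\le41\|I-Z^\top Z\|_F.$$

*Proof.* Let $D=I-Z^\top Z$ and $G=SD$. The rows $g_i$ of $G$ are independent and symmetrically distributed, with covariance $D^2/n$.

Fix a matrix $N$ with $\|N\|_2\le1$. Row $i$ of $NG$ is $\sum_{j,a}N_{ij}S_{ja}De_a$. Its terms have norm at most $\zeta$ and total variance at most $\|D\|_F^2/n\le\zeta^2$. Bernstein's inequality and a union bound give

$$\mathbb E\|NG\|_{2,\infty}^2\le C\zeta^2\log^2n.\tag{2.3}$$

For fixed weights $t_i\in[0,1]$, symmetrization, (2.1) and (2.3) give

$$\mathbb E\Big\|\sum_it_i(g_ig_i^\top-D^2/n)\Big\|_2\le Cc_0\,(\mathbb E\|G\|_2^2)^{1/2}.\tag{2.4}$$

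Taking $t_i=1$ shows that $\mathbb E\|G\|_2^2\le4$ for small $c_0$.

Now let $N$ be the projector onto the orthogonal complement of the range of $Z$. Then $\operatorname{tr}N\ge n/2$. Its off-diagonal part $N^\circ$ has norm at most one. For an independent copy $G'$ of $G$,

$$\mathbb E\|G^\top N^\circ G\|_2\le4\,\mathbb E\|G^\top N^\circ G'\|_2\le Cc_0.$$

The first inequality is the usual decoupling argument. For a uniformly random index set $I$, we have $G^\top N^\circ G=4\mathbb E_I\sum_{i\in I,j\notin I}N_{ij}g_ig_j^\top$, and each inner sum is distributed as a conditional expectation of $G^\top N^\circ G'$. The second inequality follows from (2.1) and (2.3).

Combine this bound with (2.4) for $t_i=N_{ii}$, and note that $\mathbb E\|G\|_F^2=\|D\|_F^2$. By Markov's inequality, with probability at least $0.99$ the matrix $S$ has $O(p\zeta^{-2})$ nonzeros and

$$G^\top NG\succeq\tfrac12D^2-0.01I,\qquad G^\top G\preceq D^2+0.01I,\qquad\|G\|_F\le20\|D\|_F.$$

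Let $x$ be a unit vector. If $|Dx|\ge\frac12$, then $|Z'x|^2\ge|NGx|^2\ge0.1$. Otherwise $|Zx|^2=1-x^\top Dx\ge\frac12$ and $|Gx|^2\le0.26$, so $|Z'x|\ge1/6$. Also $\|Z'\|_2\le3$. Lemma 1 now gives the cost of $X$.

Finally, $X$ is a nearest feasible point to $Z'$, and $\operatorname{dist}(Z,\mathcal S_{n,p})\le\|D\|_F$. Hence $\|X-Z\|_F\le2\|G\|_F+\|D\|_F$. ∎

In particular, $O(\log\log(1/\delta))$ ordinary SLPG normal steps, started at $Z'/3$, approximate $X$ within $\delta$.

### 2.3 The algorithm for row-norm problems

We describe the case $r=0$. The proof of Theorem 1 reduces the general case to it. For that reduction, Sections 2.3 and 3.1–3.3 use only the following properties of $B$: it has at most $2n^2$ rows, each row $b_i$ has norm at most one, and $\|B\|_2^2\le2$.

For $u\in[0,1]^m$, define the potential $v(u)_i=\partial_ig(u)/(2u_i)$, with value zero if $u_i=0$. By evenness, $\partial_ig$ vanishes on $\{u_i=0\}$, so $\|v(u)\|_\infty\le L/2$. Put $V(w)=B^\top\operatorname{Diag}(w)B$, and choose

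$$\alpha=\frac{c\varepsilon}L,\quad\theta=\frac{L\alpha}{\log n},\quad\tau=\frac\theta{4L},\quad K=\lceil(\alpha\tau)^{-2}\rceil,\quad\xi=\alpha^2\tau^4,\quad\lambda=\frac{\alpha^2}{\log^4n}.$$

**Algorithm 1** (for $p\ge\lambda^{-10}$).

1. Set $w_0=0$. For $k=0,\dots,K$, do the following.
   - Find $\mu_k\in[-3L,3L]$ with $|\operatorname{tr}F_k-p|\le\xi p$, where
     $$A_k=\theta^{-1}(H+V(w_k)-\mu_kI),\qquad F_k=(I+e^{A_k})^{-1}.$$
   - With $u_k=u(BF_k^{1/2})$, compute $\hat u_k\in(0,1]^m$ such that $|\hat u_k-u_k|\le\xi\sqrt p$.
   - Take any $v_k$ with $\|v_k\|_\infty\le L/2$ and $\|v_k-v(\hat u_k)\|_\infty\le\xi L$. Set $w_{k+1}=(1-\tau)w_k+\tau v_k$.
2. Choose $k$ uniformly from $\{0,\dots,K-1\}$. Draw $S\sim\mathcal D(p,\lambda^{-10})$ and set
   $$Q=(1-\lambda)(\lambda I+e^{A_k})^{-1},\qquad U=Q^{1/2}S,\qquad Z=U(U^\top U+\lambda I)^{-1/2}.$$
3. Apply (2.2) to $Z$, with fresh randomness, and return $X$.

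Only vectors and sparse random matrices are stored. Step 1 is potential mixing, that is, mirror descent with the Fermi–Dirac entropy as in [13].

Lemma 1(b, c) supplies the estimates of $u_k$ and $\operatorname{tr}F_k=\|F_k^{1/2}\|_F^2$. We find $\mu_k$ by bisection. The trace increases with $\mu_k$, is at most $1$ at $-3L$, and is at least $n/2$ at $3L$. Its logarithm is $\theta^{-1}$-Lipschitz. Thus $O(\log(L/(\theta\xi)))$ estimates of relative accuracy $\xi/8$ suffice. Step 1 therefore succeeds with probability $0.99$ in $T\,\mathrm{poly}(L,1/\varepsilon,\log n)$ operations.

### 2.4 The algorithm for $\ell_1$-regularized problems

A zero entry survives soft thresholding unless the corresponding gradient entry exceeds $\gamma$. A gradient of bounded spectral norm has few such entries, and Lemma 1(d) finds them. To keep the spectral norm bounded, we compose $f$ with a rational normal step, in the spirit of constraint dissolving [19].

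For $Y\in\mathbb R^{n\times p}$, put

$$M=(I+Y^\top Y)^{-1},\qquad\mathcal A(Y)=2YM\in\mathcal B,\qquad\psi(Y)=\operatorname{tr}\big[(I-Y^\top Y)^2M\big].$$

Let $q(Y)=f(\mathcal A(Y))+\beta\psi(Y)$. Since $\psi(Y)=\|Y\|_F^2-3p+4\operatorname{tr}M$, differentiation gives

$$\nabla q(Y)=2\beta Y+\Gamma\big(Y,\nabla f(\mathcal A(Y))\big),\qquad\Gamma(Y,G)=2GM-4Y\Phi(MY^\top GM)-8\beta YM^2.\tag{2.5}$$

Let $Y_0\in\mathcal S_{n,p}$ have at most $s_0$ nonzeros in each row and column. Coordinate vectors give $s_0=1$. With the constant $C_1$ from Lemma 6, choose

$$\alpha=c\varepsilon,\quad R_0=2L+\gamma\sqrt{s_0},\quad\beta=\frac{R_0L^2\log^4n}{\alpha^2},\quad\eta=\frac1{C_1\beta},$$

$$K=\Big\lceil\frac{R_0}{\eta\alpha^2}\Big\rceil,\quad\xi=\frac1{1000K},\quad s=s_0+K\Big(\frac{14\beta}\gamma\Big)^2.$$

**Algorithm 2.**

1. For $k=0,\dots,K-1$, do the following.
   - Obtain $G_k$ from Assumption 2 at $\mathcal A(Y_k)$ with tolerance $\xi$. Put $\Gamma_k=\Gamma(Y_k,G_k)$.
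   - By Lemma 1(d), find a sparse $\hat\Gamma_k$ with $\|\hat\Gamma_k-\Gamma_k\|_\infty\le\min\{\gamma/4,\xi/\sqrt s\}$, with failure probability at most $\xi$.
   - Obtain $Y_{k+1}$ by soft thresholding $(1-2\beta\eta)Y_k-\eta\hat\Gamma_k$ at level $\eta\gamma$.
2. Let $Y=Y_{k+1}$, where $k$ minimizes $\|Y_{k+1}-Y_k\|_F$.
3. Apply (2.2) to $Z=\mathcal A(Y)$, and return $X$ and $Y$.

Unlike SLPG, this algorithm uses a penalty. Its weight is given explicitly.

## 3 Global Convergence and Complexity

### 3.1 Preliminary properties of the potential sequence

For $\|w\|_\infty\le L/2$, define $g_w(u)=g(u)-\langle w,u^2\rangle$. The gradient $\nabla g_w$ is $2L$-Lipschitz and vanishes at zero. Hence $g_w$ is $6L\sqrt p$-Lipschitz on

$$\mathcal U=\{u\in[0,1]^m:|u|\le3\sqrt p\}.$$

By construction, $\nabla g_{v(u)}(u)=0$. For $X\in\mathcal B$ and $u=u(BX)$, we have $\nabla f(X)=2(H+V(v(u)))X$. Therefore

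$$\|\nabla f(X)-2(H+V(w))X\|_F\le\sqrt2\,|\nabla g_w(u)|.\tag{3.1}$$

Taking $w=v(u(BX'))$ shows that $\nabla f$ is $8L$-Lipschitz on $\mathcal B$. Also $\|\nabla f\|_2\le4L$ there.

We say that $g$ has *convexity defect* $\Delta\ge0$ if

$$g(u')\ge g(u)+\langle v(u),u'^2-u^2\rangle-\Delta p\qquad\text{for all }u,u'\in\mathcal U\text{ with }u>0.\tag{3.2}$$

If $g$ is a convex function of the density $u^2$, then $\Delta=0$.

The next lemma is a Bregman descent estimate of the kind used in [20].

**Lemma 3.** If Step 1 of Algorithm 1 succeeds, then $d_k=|u_{k+1}-u_k|$ satisfies

$$\frac1K\sum_{k<K}d_k\le C\alpha\tau\sqrt p.$$

*Proof.* Let $\mathcal E(F)=\operatorname{tr}[F\log F+(I-F)\log(I-F)]$. This function is convex, and $\nabla\mathcal E(F_k)=-A_k$. The binary entropy of $x$ is at most $x\log(e/x)$, so concavity gives

$$0\le-\theta\mathcal E(F_k)\le C\theta p\log n=CL\alpha p.\tag{3.3}$$

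The scalar Bregman divergence of $\mathcal E$ is at least $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Expanding in the eigenbases of $F$ and $F'$ shows that the matrix divergence is at least $\|F'^{1/2}-F^{1/2}\|_F^2$. Put $E_k=F_{k+1}-F_k$ and add the divergences in both directions:

$$-\langle A_{k+1}-A_k,E_k\rangle\ge2\|F_{k+1}^{1/2}-F_k^{1/2}\|_F^2\ge\|BF_{k+1}^{1/2}-BF_k^{1/2}\|_F^2\ge d_k^2.\tag{3.4}$$

Both $u_k$ and $\hat u_k$ lie in $\mathcal U$. The accuracy requirements in Step 1 give

$$|\nabla g_{v_k}(u_k)|\le CL\xi\sqrt p.\tag{3.5}$$

Taylor's inequality for $g_{v_k}$ then yields

$$g(u_{k+1})-g(u_k)\le\langle V(v_k),E_k\rangle+Ld_k^2+CL\xi p.$$

Define the merit value $\Psi_k=\langle H,F_k\rangle+g(u_k)+\theta\mathcal E(F_k)$. Convexity gives $\mathcal E(F_{k+1})-\mathcal E(F_k)\le-\langle A_{k+1},E_k\rangle$. Since $|\operatorname{tr}E_k|\le2\xi p$, we obtain

$$\Psi_{k+1}-\Psi_k\le\langle V(v_k-w_{k+1}),E_k\rangle+Ld_k^2+CL\xi p.$$

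The update rule implies

$$V(v_k-w_{k+1})=\frac{1-\tau}\tau\big[\theta(A_{k+1}-A_k)+(\mu_{k+1}-\mu_k)I\big].$$

Using (3.4) and $\theta(1-\tau)/\tau\ge2L$, we conclude that

$$\Psi_{k+1}-\Psi_k\le-Ld_k^2+CL\xi p/\tau.$$

Finally, $|\Psi_k-g(0)|\le CLp$. Summation gives $K^{-1}\sum_{k<K}d_k^2\le Cp(1/K+\xi/\tau)\le C\alpha^2\tau^2p$. The Cauchy–Schwarz inequality finishes the proof. ∎

Since $w_k$ averages recent potentials, slow movement of the density forces approximate self-consistency.

**Lemma 4.** If Step 1 succeeds, then $a_k=|\nabla g_{w_k}(u_k)|$ satisfies $K^{-1}\sum_{k<K}a_k\le CL\alpha\sqrt p$. If (3.2) also holds and $u^*\in\mathcal U$ is fixed, then

$$e_k=\max\{0,\ g_{w_k}(u_k)-g_{w_k}(u^*)-\Delta p\}$$

satisfies $K^{-1}\sum_{k<K}e_k\le CL\alpha p$.

*Proof.* We have $g_{w_{k+1}}=(1-\tau)g_{w_k}+\tau g_{v_k}$. By (3.5),

$$a_{k+1}\le(1-\tau)a_k+C\tau L\xi\sqrt p+2Ld_k.$$

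Applying (3.2) at $\hat u_k$ gives $g_{v_k}(u_k)-g_{v_k}(u^*)\le\Delta p+CL\xi p$. Hence

$$e_{k+1}\le(1-\tau)e_k+C\tau L\xi p+6L\sqrt p\,d_k.$$

Sum both recursions and divide by $\tau K$. The claims follow from Lemma 3 and the bounds $a_0\le CL\sqrt p$ and $e_0\le CLp$. ∎

### 3.2 From fractional occupations to $p$ columns

Without a spectral gap, $F_k$ can be far from every projector. Step 2 nevertheless produces $p$ nearly orthonormal columns with almost the same density. The calculation of the mean below follows the leave-one-out method for sample covariance matrices [21]; see also [22].

**Lemma 5.** Condition on a successful Step 1 and on $k$. Write $F=F_k$ and $P=ZZ^\top$. Then

$$\|\mathbb EP-F\|_*\le C\lambda p,\qquad\mathbb E\|I-Z^\top Z\|_F^2\le C\lambda p,\qquad\mathbb E|u(BZ)-u_k|^2\le C\lambda p.$$

For every fixed symmetric $N$, we also have $\mathbb E|\langle N,P-F\rangle|\le C\lambda p\|N\|_2$.

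*Proof.* Put $\ell=\lambda^{-10}\le p$. From the definitions,

$$Q(I+Q)^{-1}=(1-\lambda)F,\qquad Q\preceq F/\lambda,\qquad|\operatorname{tr}F-p|\le\lambda p.$$

In particular, $\|Q\|_2\le1/\lambda$ and $\operatorname{tr}Q\le2p/\lambda$. For a column $s$ of $S$, a symmetric matrix $N$ and a vector $b$, direct expansion gives

$$\operatorname{Var}(s^\top Ns)\le\frac{2\|N\|_F^2}{p\ell},\qquad\mathbb E\langle b,s\rangle^4\le\frac{3|b|^4}{p\ell}.\tag{3.6}$$

Let $y_j$ be the columns of $U$, so that $\mathbb Ey_jy_j^\top=Q/p$. Define

$$R=I-P=\lambda(UU^\top+\lambda I)^{-1}.$$

Let $R_j$ be the same matrix with $y_j$ omitted, and put $\omega_j=\lambda+y_j^\top R_jy_j\ge\lambda$. The Sherman–Morrison formula gives

$$P=\sum_j\frac{y_jy_j^\top R_j}{\omega_j},\qquad R_j-R=\frac{R_jy_jy_j^\top R_j}{\omega_j}.\tag{3.7}$$

Since $0\preceq R\preceq R_j\preceq I$, the rank-one matrix $R_j-R$ has nuclear norm at most one.

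*The mean.* Put $\kappa=\mathbb E\omega_1\ge\lambda$. Apply (3.6) conditionally on $R_1$, and apply Efron–Stein to $\operatorname{tr}(QR_1)/p$. This gives

$$\operatorname{Var}\omega_1\le\frac4{\ell\lambda^2}+\frac1{p\lambda^2}\le5\lambda^8.$$

Also $\mathbb E|y_1|^4\le9/\lambda^2$ by (3.6). From (3.7),

$$\kappa\,\mathbb EP-Q\,\mathbb ER_1=p\,\mathbb E\Big[y_1y_1^\top R_1\frac{\kappa-\omega_1}{\omega_1}\Big].$$

By Cauchy–Schwarz, the right side has nuclear norm at most $9\lambda^2p$. Replacing $R_1$ by $R=I-P$ on the left costs at most $1/\lambda\le\lambda^2p$. Multiplying by $(Q+\kappa I)^{-1}$, we find

$$\|\mathbb EP-F^{(\kappa)}\|_*\le10\lambda p,\qquad F^{(\kappa)}:=Q(Q+\kappa I)^{-1}.$$

Taking traces in (3.7) gives $\operatorname{tr}P=\sum_j(1-\lambda/\omega_j)$. Consequently,

$$|\operatorname{tr}F^{(\kappa)}+p\lambda/\kappa-p|\le C\lambda p,\qquad|\operatorname{tr}F^{(1)}+p\lambda-p|\le\lambda p.$$

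Both $F^{(\kappa)}$, in the semidefinite order, and $p\lambda/\kappa$ decrease with $\kappa$. Subtracting the two relations therefore gives $\|F^{(\kappa)}-F^{(1)}\|_*\le C\lambda p$. Since $F^{(1)}=(1-\lambda)F$, the first claim follows. The second follows from $\|I-Z^\top Z\|_F^2\le p-\operatorname{tr}P$.

*The fluctuations.* Fix a vector $b$. By Efron–Stein, (3.6) and (3.7),

$$\operatorname{Var}(b^\top Pb)\le\frac3{\ell\lambda^2}\,\mathbb E|Q^{1/2}R_1b|^4.$$

Because $(I-R_1)^2\preceq P\preceq UU^\top/\lambda$, we have

$$|Q^{1/2}R_1b|^2\le2b^\top Qb+2\lambda^{-2}|U^\top b|^2.$$

Moreover, $\mathbb E|U^\top b|^4\le4(b^\top Qb)^2$ by (3.6). The standard deviation of $b^\top Pb$ is thus at most $11\lambda^2b^\top Qb$. Summing over the rows of $B$ gives

$$\mathbb E|u(BZ)-u_k|^2\le\sum_i\mathbb E|b_i^\top(P-F)b_i|\le2\|\mathbb EP-F\|_*+22\lambda^2\operatorname{tr}Q\le C\lambda p.$$

Finally, Efron–Stein gives $\operatorname{Var}\langle N,P\rangle\le p\|N\|_2^2$. The last claim follows because $\sqrt p\le\lambda p$. ∎

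### 3.3 Complexity of row-norm problems

Define the relaxed optimal value

$$f_{\rm rel}=\min\{\langle H,F\rangle+g(u(BF^{1/2})):0\preceq F\preceq I,\ \operatorname{tr}F=p\}\le\min_{\mathcal S_{n,p}}f.$$

**Theorem 1.** Let Assumption 1 hold and $2p\le n$. There is an algorithm that uses $T\,\mathrm{poly}(L,1/\varepsilon,\log n)$ operations and, with probability at least $0.9$, returns a matrix $X\in\mathcal S_{n,p}$ of cost $T\,\mathrm{poly}(L,1/\varepsilon,\log n)$ with the following properties.

(a) There are $Y$, $W\in\partial r(Y)$ and a symmetric $\Lambda$ such that

$$\|X-Y\|_F\le\varepsilon\sqrt p,\qquad\|\nabla f(X)+W-X\Lambda\|_F\le\varepsilon\sqrt p.$$

(b) Suppose $p\ge p_0$, where $p_0=\mathrm{poly}(L,1/\varepsilon,\log n)$. Then some matrix $\bar H=H+B^\top\operatorname{Diag}(w)B+\operatorname{Diag}(w')$ satisfies

$$\|\nabla f(X)+W-2\bar HX\|_F\le\varepsilon\sqrt p,$$

and $\operatorname{tr}(X^\top\bar HX)$ exceeds the sum of the $p$ smallest eigenvalues of $\bar H$ by at most $\varepsilon p$.

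(c) If $p\ge p_0$, $r=0$ and $g$ has convexity defect $\Delta$, then $f(X)\le f_{\rm rel}+(\Delta+\varepsilon)p$.

*Proof.* First let $r=0$ and $p\ge p_0:=\lambda^{-10}$, and run Algorithm 1. We apply Markov's inequality a bounded number of times. Its constants are chosen so that the total failure probability, including Step 1 and Lemma 2, is below $0.1$.

Write $F=F_k$, $w=w_k$, $\bar H=H+V(w)$ and $N=\bar H-\mu_kI=\theta A_k$. Then $\|N\|_2\le5L$.

*Feasibility and cost.* Matrix Bernstein gives $\|U\|_2\le C\lambda^{-1/2}\log n$, and $S$ has at most $Cn\lambda^{-10}$ nonzeros. By Lemma 1, $Z$ has the required cost. Lemma 5 gives $\|I-Z^\top Z\|_F\le C\sqrt{\lambda p}\le\zeta\sqrt p$. So Lemma 2 applies, and together with Lemma 5 it yields

$$\|X-Z\|_F+|u(BX)-u_k|\le C\alpha\sqrt p.\tag{3.8}$$

*Stationarity.* By (3.1), (3.8) and Lemma 4,

$$\|\nabla f(X)-2\bar HX\|_F\le CL\alpha\sqrt p.\tag{3.9}$$

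Since $P^2\preceq P$ and $N$ commutes with $F$,

$$\mathbb E\|N(P-F)\|_F^2\le\operatorname{tr}[N^2F(I-F)]+\|N\|_2^2\,\|\mathbb EP-F\|_*.$$

Split the trace according to whether an eigenvalue $a$ of $A_k$ satisfies $|a|\le2+2\log n$. Those that do contribute at most $C\theta^2\log^2n\operatorname{tr}F$. Each of the others contributes at most $\theta^2a^2e^{-|a|}\le C\theta^2n^{-2}\log^2n$. Hence $\|N(P-F)\|_F\le CL\alpha\sqrt p$.

The commutator $[N,P]$ equals $[N,P-F]$, and $\|XX^\top-P\|_F\le2\|X-Z\|_F$. Therefore

$$\|(I-XX^\top)\bar HX\|_F\le\|[N,XX^\top]\|_F\le CL\alpha\sqrt p.$$

With (3.9), this proves (a) for $Y=X$, $W=0$ and $\Lambda=2X^\top\bar HX$.

*Function values.* The matrix $F$ minimizes $\langle N,\cdot\rangle+\theta\mathcal E$ over $0\preceq F'\preceq I$. By (3.3), every such $F'$ satisfies $\langle N,F-F'\rangle\le CL\alpha p$. Lemma 5 and (3.8) give $|\langle N,XX^\top-F\rangle|\le CL\alpha p$. If $\operatorname{tr}F'=p$, the shift $\mu_k$ cancels, and so

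$$\langle\bar H,XX^\top-F'\rangle\le CL\alpha p.\tag{3.10}$$

Together with (3.9), this proves (b).

For (c), let $F'$ attain $f_{\rm rel}$ and put $u^*=u(BF'^{1/2})$. Lemma 4 and (3.8) give

$$g_w(u(BX))\le g_w(u^*)+\Delta p+CL\alpha p.$$

Adding (3.10) cancels the terms in $w$ and proves (c).

*Small $p$.* If $r=0$ and $p<p_0$, explicit matrices fit within the budget. At a feasible $X$, let $G=(I-XX^\top)\nabla f(X)$, and let $X^+$ be the polar factor of $X-\eta G$. Then

$$\|X^+-X+\eta G\|_*\le\tfrac12\eta^2\|G\|_F^2,\qquad\|X^+-X\|_F\le2\eta\|G\|_F.$$

The bounds following (3.1) give $f(X^+)\le f(X)-\frac\eta2\|G\|_F^2$ for $\eta=c/L$. Since $f$ varies by at most $CLp$ on $\mathcal S_{n,p}$, we reach $\|G\|_F\le\varepsilon\sqrt p$ within $O(L^2/\varepsilon^2)$ steps. The matrix $X^\top\nabla f(X)$ is symmetric, so (a) holds.

*Nonzero $r$.* Let $h_\nu$ and $r_\nu$ be the Moreau envelopes with parameter $\nu=\varepsilon/L$. The function $h_\nu$ is even in each coordinate and has a $1/\nu$-Lipschitz gradient. Also $r_\nu(X)=h_\nu(u(X))$, because the nearest matrix with prescribed row norms is obtained by rescaling rows.

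Stack $B$ above $I_n$, and apply the smooth case to $(u,u')\mapsto g(u)+h_\nu(u')$ with constant $L/\varepsilon$. Put $Y=\operatorname{prox}_{\nu r}(X)$ and $W=\nabla r_\nu(X)\in\partial r(Y)$. Then $\|X-Y\|_F\le\nu L\sqrt p=\varepsilon\sqrt p$, and (a) and (b) follow. ∎

We now turn to Problem 3 with a neutralizing ionic charge $b$:

$$f(X)=\operatorname{tr}(X^\top HX)+\tfrac12(\rho-b)^\top\mathcal L^\dagger(\rho-b)+\sum_ie_{\rm xc}(\rho_i),\qquad\rho=\operatorname{diag}(XX^\top).$$

Here $\mathcal L$ is the Laplacian of a connected graph with degrees at most $L$, and $b\in[0,1]^n$ has sum $p$. We assume that $H$ is as in Assumption 1, that $e_{\rm xc}\in C^1[0,1]$ has a derivative computable at unit cost, and that $t\mapsto e_{\rm xc}(t^2)$ has an $L$-Lipschitz derivative on $[-1,1]$. For a suitable $L$, the exchange term $-\rho^{4/3}$ is an example.

**Corollary 1.** In this setting, let $p_0\le p\le n/2$ for a suitable $p_0=\mathrm{poly}(L,1/\varepsilon,\log n)$. With probability at least $0.9$, one can find $X\in\mathcal S_{n,p}$ such that some vector $\sigma$ satisfies

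$$|\sigma-\rho|\le\varepsilon\sqrt p,\qquad\big\|(I-XX^\top)\big[H+\operatorname{Diag}\big(\mathcal L^\dagger(\sigma-b)+e_{\rm xc}'(\rho)\big)\big]X\big\|_F\le\varepsilon\sqrt p.$$

The running time and the cost of $X$ are $T\,\mathrm{poly}(L,1/\varepsilon,\log n)$, regardless of $\|\mathcal L^\dagger\|_2$.

*Proof.* Replace $\mathcal L^\dagger$ by $J=(\mathcal L+\kappa I)^{-1}$, where $\kappa=\varepsilon^2/(44L)$. The matrix $J$ has operator norm $1/\kappa$ on $\ell_2$ and, by the maximum principle, on $\ell_\infty$. The resulting $g$ therefore has an $(L+6/\kappa)$-Lipschitz gradient. Lemma 1 computes its potential to the accuracy that Algorithm 1 requires.

The screened Coulomb term is convex in $\rho$. By Taylor's inequality, the remaining part of $g$ violates convexity in (3.2) by at most $L|u'-u|^2\le18Lp$. Apply Theorem 1(c) and compare with $F=\operatorname{Diag}(b)$, whose Coulomb term is zero. This gives $\frac12(\rho-b)^\top J(\rho-b)\le22Lp$.

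Put $z=J(\rho-b)$ and $\sigma=\rho-\kappa z$. The entries of $z$ sum to zero and $\mathcal Lz=\sigma-b$, so $z=\mathcal L^\dagger(\sigma-b)$. Moreover,

$$|\sigma-\rho|^2\le\kappa(\rho-b)^\top J(\rho-b)\le\varepsilon^2p.$$

The residual bound follows from Theorem 1(a). ∎

### 3.4 Complexity of $\ell_1$-regularized problems

**Lemma 6.** Under Assumption 2, let $\beta\ge L$ and $\|G\|_2\le L$. For every $Y$,

$$\|\Gamma(Y,G)\|_2\le7\beta,\qquad\|\Gamma(Y,G)-\Gamma(Y,G')\|_F\le3\|G-G'\|_F.$$

The gradient $\nabla q$ is globally $C_1\beta$-Lipschitz for an absolute constant $C_1\ge2$. With $Z=\mathcal A(Y)$,

$$\max\{\|Y-Z\|_F^2,\ \|2M-I\|_F^2,\ \|I-Z^\top Z\|_F^2\}\le\psi(Y).\tag{3.11}$$

*Proof.* Put $\bar M=(I+YY^\top)^{-1}=I-YMY^\top$. Then

$$\Gamma(Y,G)=2\bar MGM-2(YM)G^\top(YM)-8\beta(YM)M.$$

The first two bounds follow from $\|M\|_2\le1$, $\|\bar M\|_2\le1$ and $\|YM\|_2\le\frac12$. Next,

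$$\begin{pmatrix}I&Y\\-Y^\top&I\end{pmatrix}^{-1}=\begin{pmatrix}\bar M&-YM\\MY^\top&M\end{pmatrix}$$

has norm at most one. By the resolvent identity, its blocks are $\sqrt2$-Lipschitz in $Y$ in the Frobenius norm. Thus every factor in $\Gamma(Y,\nabla f(\mathcal A(Y)))$ is bounded in spectral norm and Lipschitz in Frobenius norm. This gives the constant $C_1\beta$.

Finally, let $x$ be a singular value of $Y$ and put $d=(1-x^2)/(1+x^2)$. Its contributions to the three terms in (3.11) are $x^2d^2$, $d^2$ and $d^4$. Each is at most its contribution $(1+x^2)d^2$ to $\psi$. ∎

**Lemma 7.** Suppose all randomized calls in Step 1 of Algorithm 2 succeed. Then every row and column of $Y_k$ has at most $s$ nonzeros, $\|Y_k\|_2\le4s$, and

$$Y_{k+1}=\operatorname{prox}_{\eta r}\big(Y_k-\eta(\nabla q(Y_k)+E_k)\big)\quad\text{with}\quad\|E_k\|_F\le4\xi\sqrt p.$$

*Proof.* Let $\mathcal T_k$ consist of the support of $Y_k$ and the positions where $|(\Gamma_k)_{ij}|>\gamma/2$. Outside $\mathcal T_k$, the entries of both $\Gamma_k$ and $\hat\Gamma_k$ have magnitude below $\gamma$. So $Y_{k+1}$ vanishes there, whichever of the two matrices is used.

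Each row and column of $\Gamma_k$ has norm at most $7\beta$, and therefore at most $(14\beta/\gamma)^2$ entries of magnitude above $\gamma/2$. By induction, $\mathcal T_k$ has at most $s$ positions in each row and column.

Next, $\|Y_{k+1}\|_\infty\le(1-2\beta\eta)\|Y_k\|_\infty+8\beta\eta$, so $\|Y_k\|_\infty\le4$. Schur's test gives $\|Y_k\|_2\le4s$.

Replacing $\hat\Gamma_k$ by $\Gamma_k$ outside $\mathcal T_k$ does not change the update. The remaining error occupies at most $sp$ entries, so its Frobenius norm is at most $\xi\sqrt p$. By Lemma 6, the error in $G_k$ adds at most $3\xi\sqrt p$. ∎

**Theorem 2.** Let Assumption 2 hold and $2p\le n$. Let $Y_0\in\mathcal S_{n,p}$ have at most $s_0$ nonzeros per row and column. There is a quantity

$$\Pi=\mathrm{poly}(L,1/\varepsilon,\gamma,1/\gamma,s_0,\log n)$$

such that the following holds with probability at least $0.9$. Algorithm 2 uses at most $T\Pi$ operations. It returns an explicit $Y$ with at most $\Pi$ nonzeros per row and column, and a matrix $X\in\mathcal S_{n,p}$ of cost $T\Pi$. For some $W\in\partial r(Y)$ and some symmetric $\Lambda$,

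$$\|X-Y\|_F\le\varepsilon\sqrt p,\qquad\|\nabla f(X)+W-Y\Lambda\|_F\le\varepsilon\sqrt p,$$

$$f(X)+r(Y)\le f(Y_0)+r(Y_0)+\varepsilon p.$$

*Proof.* All calls in Step 1 succeed with probability at least $1-2K\xi\ge0.99$. Each $Y_k$ is an explicit sparse matrix of norm at most $4s$. Lemma 1 and Assumption 2 therefore bound the work of each iteration as required.

Put $\Psi=q+r$ and $D_k=Y_{k+1}-Y_k$. Lemma 7 and the descent inequality for $q$ give

$$\Psi(Y_{k+1})-\Psi(Y_k)\le-\frac{\|D_k\|_F^2}{2\eta}+\|E_k\|_F\|D_k\|_F\le-\frac{\|D_k\|_F^2}{4\eta}+\eta\|E_k\|_F^2.$$

The error terms sum to at most $16K\eta\xi^2p\le\alpha^2p$. The function $f$ varies by at most $2Lp$ on $\mathcal B$, and $r(Y_0)\le\gamma\sqrt{s_0}\,p$. Hence $\Psi(Y_0)-\min_{\mathcal B}f\le R_0p$. For the selected index $k$, it follows that

$$\frac{\|D_k\|_F^2}{\eta^2}\le8\alpha^2p,\qquad\psi(Y)\le\frac{2R_0p}\beta=\frac{2\alpha^2p}{L^2\log^4n},\qquad\Psi(Y)\le\Psi(Y_0)+\alpha^2p.\tag{3.12}$$

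By (3.11), Lemma 2 applies to $Z=\mathcal A(Y)$. It gives the cost of $X$ and the bound

$$\|X-Z\|_F+\|Y-Z\|_F\le C\alpha\sqrt p/L.$$

The matrix $W=-D_k/\eta-\nabla q(Y_k)-E_k$ belongs to $\partial r(Y)$, and

$$\|\nabla q(Y)+W\|_F\le2\|D_k\|_F/\eta+\|E_k\|_F\le C\alpha\sqrt p.$$

By (2.5), there is a symmetric $\Lambda$ with

$$\nabla q(Y)=\nabla f(Z)+\nabla f(Z)(2M-I)-Y\Lambda.$$

The middle term has Frobenius norm at most $L\sqrt{\psi(Y)}\le C\alpha\sqrt p$. Replacing $\nabla f(Z)$ by $\nabla f(X)$ in the first term costs at most $C\alpha\sqrt p$. This proves the residual bound.

Finally, $f(X)\le f(Z)+L\sqrt p\,\|X-Z\|_F\le f(Z)+C\alpha p$. Since $f(Z)+r(Y)\le\Psi(Y)$ and $\Psi(Y_0)=f(Y_0)+r(Y_0)$, the last claim follows from (3.12). ∎

**Remark 1.** By (3.1) and Lemma 1(c), every $f$ from Assumption 1 meets the conditions on $f$ in Assumption 2, with $8L$ in place of $L$. Theorem 2 therefore also covers these energies with an added $\ell_1$ term.

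## 4 Conclusion

For two classes of nonsmooth problems over the Stiefel manifold with $2p\le n$, a fixed mean-square accuracy can be reached in time nearly linear in that of applying the data to one vector. The number of columns does not enter the bound, and the implicit solution is exactly feasible.

The polynomial factors are large. For example, our threshold $p_0$ in the smooth case has order $(L\log^2n/\varepsilon)^{20}$. We have not analyzed rounding errors or run experiments. It remains open to find the best dependence on $\varepsilon$, and to decide whether a polynomial bound holds under Assumption 2 when $\gamma=0$.
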